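\documentclass[12pt,fleqn,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\bewend}{\hspace*{2mm}\rule{3mm}{3mm}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\Zb}{\overline{Z}_n}
\newcommand{\vertk}{\stackrel{\mathcal{D}}{\longrightarrow}}

\begin{document}

\begin{center}
{\LARGE\sc A short proof of the Henze--Visagie limit theorem based on a change of variables\\}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{3mm}

{\small
\noindent {\bf Abstract.} We give a short proof of the Hilbert space limit theorem behind the Henze--Visagie test for normality, in every dimension and for the whole range $\gamma>2$ of the weight parameter. An exact linear substitution in the argument of the empirical moment generating function removes the estimated parameters from the exponents. What remains is handled by the central limit theorem and one variance bound, and the continuous mapping theorem undoes the substitution. The proof needs no estimate of a Taylor remainder, no bound on sample extremes and no expansion of a matrix square root. The covariance kernel comes from a single Gaussian integral.

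\vspace*{2mm}
\noindent {\it Keywords.} Empirical moment generating function; test for multivariate normality; estimated parameters; random change of variables; weighted $L^2$-statistic

\vspace*{2mm}
\noindent 2020 AMS classification: 62H15, 62G20, 60B12.
}

\section{Introduction}\label{secintro}

Many tests for multivariate normality first standardize the data and then measure how far an empirical transform is from its Gaussian counterpart. Standardization makes the observations dependent, and dealing with this dependence is the main task in finding the limit null distribution. The task is harder for the moment generating function (MGF) than for the characteristic function, because the MGF is unbounded. We show that, for the test of Henze and Visagie \cite{HV}, an algebraic identity does almost all of the work.

Let $X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.) column vectors in $\RR^d$ with a Lebesgue density. For $n\ge d+1$, put
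\[
\overline{X}_n=\frac1n\sum_{j=1}^n X_j,\qquad
S_n=\frac1n\sum_{j=1}^n (X_j-\overline{X}_n)(X_j-\overline{X}_n)^\top .
\]
Almost surely $S_n$ is positive definite, and the symmetric positive definite root $S_n^{-1/2}$ defines the scaled residuals $Y_{n,j}=S_n^{-1/2}(X_j-\overline{X}_n)$. Their empirical MGF is $M_n(t)=n^{-1}\sum_{j=1}^n\exp(t^\top Y_{n,j})$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the associated matrix norm, $\Id$ for the identity matrix, and a prime for the gradient. The standard normal MGF
\[
m(t)=\exp\left(\|t\|^2/2\right)
\]
solves $m'(t)=tm(t)$. Accordingly, the test of \cite{HV} rejects normality when
\[
T_{n,\gamma}=n\int_{\RR^d}\|M_n'(t)-tM_n(t)\|^2\,w_\gamma(t)\,\dd t,
\qquad w_\gamma(t)=\e^{-\gamma\|t\|^2},
\]
is large. The main theorem of that paper states that, under normality and for $\gamma>2$, the process
\begin{equation}\label{defwn}
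W_n(t)=\sqrt n\left(M_n'(t)-tM_n(t)\right)=\frac1{\sqrt n}\sum_{j=1}^n\e^{t^\top Y_{n,j}}(Y_{n,j}-t)
\end{equation}
has a Gaussian limit in the $L^2$-space with weight $w_\gamma$.

The proof in \cite{HV} expands each summand in powers of $Y_{n,j}-X_j$. This produces three auxiliary processes, which are analysed in Propositions 8.1--8.3 of that paper. The analysis draws on \cite{HJM} for the growth of $\max_{j\le n}\|X_j\|$ and for related integral estimates, and on \cite{HW} for an expansion of $S_n^{-1/2}$. Henze and Koch \cite{HK} had treated a related univariate statistic by the same method; for its multivariate version, see \cite{HJ}. They note that the general theory of \cite{DR} also applies to their statistic, but under stronger conditions on the weight. Expansion of the summands is also the method presented in the survey \cite{EH}.

We transform the argument $t$ instead. The idea of regarding standardization as a rescaling of the argument is old. It underlies the work of Murota and Takeuchi \cite{MT} and Cs\"org\H{o} \cite{Cs} on the empirical characteristic function on compact sets, and it is an instance of the random change of time in \cite[Section 14]{Bi}. We add two observations. First, after the substitution and up to a common factor, the sum in (\ref{defwn}) is an {\em affine} function of the estimated mean and covariance matrix, so that nothing has to be expanded. Second, the substitution is continuous on the whole of $\RR^d$ if one starts from a weight $w_\beta$ with $2<\beta<\gamma$.

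Section \ref{secnull} states and proves the limit theorem. In Section \ref{secconsist}, the same substitution gives the consistency theorem of \cite{HV} in a few lines. Section \ref{secconclus} sums up, and Section \ref{sectech} proves the two elementary propositions that are used in Section \ref{secnull}.

\section{The limit null distribution of $T_{n,\gamma}$}\label{secnull}

For $\beta>0$, let $\HH_\beta$ be the separable Hilbert space of measurable functions $f:\RR^d\to\RR^d$, identified when equal almost everywhere, for which
\[
\|f\|_{\HH_\beta}^2=\int_{\RR^d}\|f(t)\|^2\,w_\beta(t)\,\dd t<\infty .
\]
Thus $\HH_\gamma$ is the space called $\HH$ in \cite{HV}, and $T_{n,\gamma}=\|W_n\|^2_{\HH_\gamma}$. The covariance kernel of a random element of $\HH_\beta$ is the integral kernel of its covariance operator with respect to $w_\beta(t)\,\dd t$. Convergence in distribution is written $\vertk$.

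Besides Slutsky's lemma and the continuous mapping theorem, we use the central limit theorem (CLT) in the following form \cite[Theorem 2.7]{Bo}. If $\xi_1,\xi_2,\ldots$ are i.i.d. centred random elements of a separable Hilbert space whose norm has a finite second moment, then $n^{-1/2}\sum_{j=1}^n\xi_j$ converges in distribution to a centred Gaussian element with the covariance operator of $\xi_1$.

\begin{thm}\label{thmmain} {\rm (Convergence of $W_n$; \cite[Theorem 2.1]{HV})}\\
Let $X_1$ have the law ${\rm N}_d(\mu,\Sigma)$ with $\Sigma$ positive definite, and let $\gamma>2$. Then $W_n\vertk W$ in $\HH_\gamma$, where $W$ is centred Gaussian with covariance kernel
\begin{equation}\label{kernel}
K(s,t)=m(s)m(t)\left(\e^{s^\top t}\left(\Id+ts^\top\right)-ts^\top-(1+s^\top t)\,\Id\right).
\end{equation}
\end{thm}

Since the norm is continuous, we obtain the limit law of the test statistic.

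\begin{cor}
Under the conditions of Theorem \ref{thmmain}, $T_{n,\gamma}\vertk\|W\|^2_{\HH_\gamma}$.
\end{cor}

\noindent {\sc Proof} of Theorem \ref{thmmain}. Fix $\beta$ with $2<\beta<\gamma$.

\vspace*{2mm}
\noindent {\em Step 1: The substitution.} Put $Z_j=\Sigma^{-1/2}(X_j-\mu)$, let $\Zb$ be the mean of $Z_1,\ldots,Z_n$, and set
\[
V_n=\frac1n\sum_{j=1}^nZ_jZ_j^\top-\Zb\Zb^\top,\qquad A_n=S_n^{-1/2}\Sigma^{1/2}.
\]
Then $Y_{n,j}=A_n(Z_j-\Zb)$, and $S_n=\Sigma^{1/2}V_n\Sigma^{1/2}$ gives $A_nV_nA_n^\top=\Id$. For $s=A_n^\top t$ we therefore have $t=A_nV_ns$, whence
\[
t^\top Y_{n,j}=s^\top(Z_j-\Zb),\qquad Y_{n,j}-t=A_n\left(Z_j-\Zb-V_ns\right).
\]
Inserting this into (\ref{defwn}) yields the exact identity
\begin{equation}\label{identity}
W_n(t)=\e^{-t^\top A_n\Zb}\,A_n\,U_n(A_n^\top t),
\end{equation}
where
\begin{equation}\label{defun}
U_n(s)=\frac1{\sqrt n}\sum_{j=1}^n\e^{s^\top Z_j}\left(Z_j-\Zb-V_ns\right).
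\end{equation}

\vspace*{2mm}
\noindent {\em Step 2: The limit of $U_n$.} Let $\widetilde W_n=n^{-1/2}\sum_{j=1}^n\xi_j$, with the same i.i.d. summands as in \cite{HV}, namely
\begin{equation}\label{defxi}
\xi_j(s)=\e^{s^\top Z_j}(Z_j-s)-m(s)\left(Z_j+(Z_jZ_j^\top-\Id)s\right).
\end{equation}
By Proposition \ref{propkernel}, $\xi_1$ is centred with covariance kernel $K$. Moreover,
\begin{equation}\label{trace}
\BE\|\xi_1(s)\|^2={\rm tr}\,K(s,s)\le\left(d+\|s\|^2\right)\e^{2\|s\|^2},
\end{equation}
which is integrable against $w_\beta$. The CLT gives $\widetilde W_n\vertk W$ in $\HH_\beta$ for some $W$. As $\HH_\beta$ is continuously embedded in $\HH_\gamma$, this convergence also holds in $\HH_\gamma$, where the CLT identifies $W$ as centred Gaussian with kernel $K$.

To compare $U_n$ with $\widetilde W_n$, put $M_n^\circ(s)=n^{-1}\sum_{j=1}^n\e^{s^\top Z_j}$ and $\ell_n(s)=\sqrt n\,(\Zb+(V_n-\Id)s)$. Then
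\begin{align*}
U_n(s)&=\frac1{\sqrt n}\sum_{j=1}^n\e^{s^\top Z_j}(Z_j-s)-M_n^\circ(s)\,\ell_n(s),\\
\widetilde W_n(s)&=\frac1{\sqrt n}\sum_{j=1}^n\e^{s^\top Z_j}(Z_j-s)-m(s)\left(\ell_n(s)+\sqrt n\,\Zb\Zb^\top s\right).
\end{align*}
The finite-dimensional CLT shows that $\kappa_n=\sqrt n\,(\|\Zb\|+\|V_n-\Id\|_2)$ is $O_\PP(1)$, and subtraction gives
\[
\|U_n(s)-\widetilde W_n(s)\|\le\kappa_n(1+\|s\|)\,|M_n^\circ(s)-m(s)|+\frac{\kappa_n^2}{\sqrt n}\,\|s\|\,m(s).
\]
Here $\|s\|m(s)$ is square integrable against $w_\beta$. Since $M_n^\circ(s)$ has mean $m(s)$ and variance at most $\e^{2\|s\|^2}/n$, we also have
\[
\BE\int_{\RR^d}(1+\|s\|)^2\left(M_n^\circ(s)-m(s)\right)^2w_\beta(s)\,\dd s=O(1/n).
\]
Hence $\|U_n-\widetilde W_n\|_{\HH_\beta}=O_\PP(n^{-1/2})$, and so $U_n\vertk W$ in $\HH_\beta$.

\vspace*{2mm}
\noindent {\em Step 3: Undoing the substitution.} For a pair $\theta=(A,b)$ consisting of an invertible $(d\times d)$-matrix and a vector, define the linear map
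\begin{equation}\label{defphi}
(\Phi_\theta f)(t)=\e^{-t^\top Ab}\,A\,f(A^\top t).
\end{equation}
Then (\ref{identity}) reads $W_n=\Phi_{\theta_n}U_n$, where $\theta_n=(A_n,\Zb)$. By the law of large numbers, $\theta_n\to\theta_0=(\Id,0)$ almost surely. Proposition \ref{propcont} provides a neighbourhood $\Theta$ of $\theta_0$ such that $(\theta,f)\mapsto\Phi_\theta f$ is continuous from $\Theta\times\HH_\beta$ to $\HH_\gamma$. We may replace $\theta_n$ by $\theta_0$ on the event $\{\theta_n\notin\Theta\}$, whose probability tends to zero. Since $\theta_0$ is constant, Step 2 gives $(\theta_n,U_n)\vertk(\theta_0,W)$. The continuous mapping theorem now yields $W_n\vertk\Phi_{\theta_0}W=W$ in $\HH_\gamma$. \bewend

\begin{rem}
Unlike $T_{n,\gamma}$, the process $W_n$ is not affine invariant. For instance, changing the sign of the data turns $W_n(t)$ into $-W_n(-t)$. Step 1 covers every $\mu$ and $\Sigma$ directly, because it does not require $A_n$ to be symmetric.
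\end{rem}

\begin{rem}
The limit has a continuous version with $\BE[W(s)W(t)^\top]=K(s,t)$ at every point $(s,t)$. Take i.i.d. standard normal variables $N_\alpha$, indexed by the multi-indices $\alpha\in\mathbb{N}_0^d$, and consider
\[
m(t)\sum_{|\alpha|\ge3}\frac{N_\alpha}{\sqrt{\alpha!}}\,(t^\alpha)' .
\]
Since $\sum_\alpha r^{|\alpha|}/\sqrt{\alpha!}<\infty$ for each $r>0$, this series converges locally uniformly, both almost surely and in mean square. Its covariance is $m(s)m(t)$ times the matrix of the derivatives $\partial^2/\partial s_i\partial t_j$ of $\e^{s^\top t}-1-s^\top t-(s^\top t)^2/2$, and this product equals $K(s,t)$. By {\rm (\ref{trace})}, the series defines a Gaussian element of $\HH_\gamma$, which thus has the law of $W$.
\end{rem}

\section{Consistency}\label{secconsist}

Step 1 makes no use of normality. Suppose now only that $X_1$ has a density and that its MGF is finite everywhere. Let $\mu$ and $\Sigma$ be the mean and the covariance matrix of $X_1$, keep the notation of Section \ref{secnull}, and write $M$ for the MGF of $Z_1$.

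\begin{thm} {\rm (\cite[Theorem 3.1]{HV})} For each $\gamma>0$, almost surely,
\[
\liminf_{n\to\infty}\frac{T_{n,\gamma}}n\ge\int_{\RR^d}\|M'(t)-tM(t)\|^2\,w_\gamma(t)\,\dd t .
\]
\end{thm}

\noindent {\sc Proof.} As in \cite{HV}, we combine the strong law of large numbers with Fatou's lemma. Since $\BE\,\e^{r\|Z_1\|}<\infty$ for all $r$, the strong law applies to $M_n^\circ$ and to its gradient in the space of continuous functions on any closed ball. Thus, with probability one, $\theta_n\to\theta_0$ and
\[
n^{-1/2}U_n(s)=(M_n^\circ)'(s)-M_n^\circ(s)\left(\Zb+V_ns\right)\to M'(s)-sM(s)
\]
locally uniformly in $s$. On this event, (\ref{identity}) gives $n^{-1/2}W_n(t)\to M'(t)-tM(t)$ for every $t$, and Fatou's lemma completes the proof. \bewend

\section{Conclusion}\label{secconclus}

We have proved the limit theorem of \cite{HV} under its original hypotheses. Because of (\ref{identity}), no residual is ever compared with the corresponding observation, and so the largest observation plays no role. All that is needed of $S_n^{-1/2}$ is its consistency and the relation $A_nV_nA_n^\top=\Id$. The condition $\gamma>2$ enters only through the second moments of i.i.d. terms, which grow like $\e^{2\|s\|^2}$ up to a polynomial factor.

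\section{Appendix: Two auxiliary results}\label{sectech}

\begin{prop}\label{propkernel} {\rm (The covariance kernel)}\\
If $Z_1$ has the law ${\rm N}_d(0,\Id)$, then the process $\xi_1$ in {\rm (\ref{defxi})} satisfies $\BE\,\xi_1(t)=0$ and $\BE[\xi_1(s)\xi_1(t)^\top]=K(s,t)$ for all $s,t\in\RR^d$.
\end{prop}

\noindent {\sc Proof.} Write $Z=Z_1$ and $\xi_1(t)=m(t)(g(t)-p(t))$, where
\[
g(t)=\e^{t^\top Z-\|t\|^2/2}(Z-t),\qquad p(t)=Z+(ZZ^\top-\Id)t .
\]
Clearly $\BE\,p(t)=0$. The shift formula $\BE[\e^{u^\top Z}\varphi(Z)]=m(u)\,\BE\,\varphi(Z+u)$ gives $\BE\,g(t)=0$ and
\[
\BE\big[g(s)g(t)^\top\big]=\e^{s^\top t}\,\BE\big[(Z+t)(Z+s)^\top\big]=\e^{s^\top t}\left(\Id+ts^\top\right)=:L(s,t).
\]
Call the terms of degree at most one in a power series its affine part. The affine part of $g$ is $p$. The affine part of $L$, whether taken in $s$, in $t$, or in both successively, is
\[
L_1(s,t)=(1+s^\top t)\,\Id+ts^\top .
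\]
Taking affine parts commutes with these expectations, because $g$, $p$ and their first derivatives are bounded on each ball by $c\,\e^{c\|Z\|}$ for some constant $c$. Therefore
\[
\BE\big[p(s)g(t)^\top\big]=\BE\big[g(s)p(t)^\top\big]=\BE\big[p(s)p(t)^\top\big]=L_1(s,t).
\]
So $g-p$ has the covariance kernel $L-L_1$, which proves (\ref{kernel}). \bewend

\vspace*{3mm}

For tests based on the characteristic function, the analogous loss of the low-order terms is visible in the kernel of \cite{HW}. It is described as an orthogonal projection in \cite{EEHOR} and \cite{GPT}.

\begin{prop}\label{propcont} {\rm (Continuity of the substitution)}\\
Let $0<\beta<\gamma$. There is a neighbourhood $\Theta$ of $(\Id,0)$ such that the map $(\theta,f)\mapsto\Phi_\theta f$ defined by {\rm (\ref{defphi})} is continuous from $\Theta\times\HH_\beta$ to $\HH_\gamma$.
\end{prop}

\noindent {\sc Proof.} We follow the usual proof that translations are continuous in $L^2$. Put $\varepsilon=(\gamma-\beta)/2$, and let $\Theta$ be a compact neighbourhood of $(\Id,0)$ on which $A$ is invertible and $(\beta+\varepsilon)\|A\|_2^2\le\gamma$. For $\theta=(A,b)\in\Theta$ and $s=A^\top t$,
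\[
-2s^\top b-\gamma\|t\|^2\le-2s^\top b-(\beta+\varepsilon)\|s\|^2\le\|b\|^2/\varepsilon-\beta\|s\|^2 .
\]
Changing the variable of integration from $t$ to $s$ thus gives
\[
\|\Phi_\theta f\|_{\HH_\gamma}^2\le\frac{\|A\|_2^2\;\e^{\|b\|^2/\varepsilon}}{|\det A|}\,\|f\|_{\HH_\beta}^2\le C^2\,\|f\|_{\HH_\beta}^2,
\]
where $C$ does not depend on $\theta\in\Theta$. Now let $(\eta_k,f_k)\to(\eta,f)$ in $\Theta\times\HH_\beta$, and let $h:\RR^d\to\RR^d$ be continuous with compact support. Then
\[
\|\Phi_{\eta_k}f_k-\Phi_\eta f\|_{\HH_\gamma}\le C\|f_k-h\|_{\HH_\beta}+\|\Phi_{\eta_k}h-\Phi_\eta h\|_{\HH_\gamma}+C\|h-f\|_{\HH_\beta}.
\]
The functions $\Phi_{\eta_k}h$ are uniformly bounded and converge pointwise to $\Phi_\eta h$, so the middle term tends to zero by dominated convergence. The upper limit of the left-hand side is therefore at most $2C\|f-h\|_{\HH_\beta}$. This bound can be made arbitrarily small, since such functions $h$ are dense in $\HH_\beta$. \bewend

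\end{document}
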